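# Retractions that prevent jamming on closed semialgebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a closed subset of a Euclidean vector space, a retraction guarantees that each Armijo line search terminates, but not that repeated line searches lead to a stationary point. This paper constructs, on every closed semialgebraic set, an explicit retraction that is independent of the cost function and provides the missing guarantee. For every continuously differentiable cost function and all gradient-related directions and initial steps, the unmodified Armijo method then accumulates only at Mordukhovich stationary points. If the gradient is locally Lipschitz and the initial sublevel set is compact, it reaches an $\varepsilon$-stationary point in a number of iterations polynomial in $1/\varepsilon$. For almost every linear perturbation of a $\mathcal C^2$ cost function, bounded runs converge to Bouligand stationary points. On low-rank matrix, Tucker, and tensor-train varieties, the retraction is computed by truncated SVDs. A second, purely theoretical, retraction makes bounded runs accumulate only at Bouligand stationary points for all analytic or $\mathcal C^1$ semialgebraic cost functions. On the determinantal variety, no retraction achieves this for all $\mathcal C^1$ cost functions.

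## 1. Introduction

A retraction turns a tangent vector into a feasible point. On a Riemannian manifold, nothing more is needed to carry over the theory of line-search methods. With any smooth retraction, Armijo backtracking along gradient-related directions accumulates at stationary points (Absil et al., 2008, Theorem 4.3.1). Under a Lipschitz-type assumption, steepest descent reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations (Boumal et al., 2019).

The method was extended in Schneider and Uschmajew (2015, Algorithm 1) to the problem
$$\min_{x\in C} f(x), \tag{1}$$
where $C$ is merely closed. The motivating example is the determinantal variety $\mathbb R^{m\times n}_{\le r}$ of matrices of rank at most $r$, with $1\le r<\min\{m,n\}$. Olikier (2024) showed that each line search terminates even for the weak retractions of Hosseini and Uschmajew (2019, §3.1.2), which may be discontinuous.

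Much less is known about the sequence of iterates. For analytic $f$, an accumulation point is stationary if $C$ is an analytic manifold around it (Schneider and Uschmajew, 2015, Corollary 2.11). Near a singular point, two things can go wrong. The steps can collapse while the stationarity measure stays away from zero, which is called *jamming* (Wolfe, 1972). The measure can also tend to zero although the limit is not Bouligand stationary, which is called an *apocalypse* (Levin et al., 2023).

The known remedies alter the method or restrict its directions. Projected gradient descent accumulates at Bouligand stationary points on every closed set (Olikier and Waldspurger, 2025; Pauwels, 2024). However, it must follow the negative gradient and project exactly onto $C$, which is NP-hard for tensors (Hillar and Lim, 2013). Hybrid methods fall back on it near singular points (Olikier et al., 2026; Yang and Lai, 2026). Retraction-free descent needs straight lines inside $C$ (Schneider and Uschmajew, 2015, Algorithm 4). The closest work is Olikier et al. (2023), where steepest descent line searches are launched from projections onto several nearby strata and the best result is kept. That method accumulates at Bouligand stationary points, under a second-order assumption on $C$ that excludes, for instance, the cusp $y^2=x^3$.

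This paper leaves the method untouched and asks what the choice of the retraction alone can achieve on a closed semialgebraic set. Three contributions are made.

1. An explicit retraction is constructed in Sections 3 and 4. Section 5 proves that, with this retraction, the accepted steps stay bounded below as long as the iterates remain in a compact set and the slopes and initial steps stay bounded below (Theorem 10). This yields a polynomial iteration bound if $\nabla f$ is locally Lipschitz.
2. Section 6 deduces that, for every $\mathcal C^1$ function, gradient-related runs accumulate only at Mordukhovich stationary points (Theorem 12). For almost every linear perturbation of a $\mathcal C^2$ function, those that are bounded converge to Bouligand stationary points (Theorem 13).
3. Section 7 proves that another retraction yields Bouligand stationarity for all bounded gradient-related runs if $f$ is analytic or semialgebraic (Theorem 14). It also proves that no retraction on $\mathbb R^{m\times n}_{\le r}$ does so for all $\mathcal C^1$ functions (Theorem 15).

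Several ingredients have antecedents. Treating nearly active constraints as active goes back to Zoutendijk (1960). Whitney's condition (a) is used for optimization on varieties in Hosseini and Uschmajew (2019). Neighborhoods of strata whose radii are powers of the step size appear in analyses of the subgradient method (Lai and Song, 2025; Chzhen and Schechtman, 2026).

Section 2 gathers the background material, and Section 8 contains concluding remarks. In the whole paper, $C$ is a nonempty closed semialgebraic subset of a Euclidean vector space $\mathcal E$, and $f:\mathcal E\to\mathbb R$ is continuously differentiable. The letter $K$ denotes a positive constant that may change from line to line.

## 2. Elements of variational analysis and semialgebraic geometry

Section 2.1 recalls the notions of stationarity, Section 2.2 the required facts on semialgebraic sets, and Section 2.3 the line-search method. The distance to a set $S$ and the projection onto it are denoted by $d(\cdot,S)$ and $P_S$, with $d(\cdot,\emptyset):=\infty$. Closed balls are denoted by $B[x,\rho]$.

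### 2.1 Tangent and normal cones

The following material is from Rockafellar and Wets (1998, Chapter 6). The tangent cone $T_C(x)$ is the outer limit of $(C-x)/t$ as $t\to0^+$, so that
$$d(u,T_C(x))=\liminf_{t\to0^+}\frac{d(x+tu,C)}{t}. \tag{2}$$
Its polar is the regular normal cone $\widehat N_C(x)$. The normal cone $N_C$ is the correspondence whose graph is the closure of the graph of $\widehat N_C$.

A point $x\in C$ is *Bouligand stationary (B-stationary)* for (1) if $-\nabla f(x)\in\widehat N_C(x)$, and *Mordukhovich stationary (M-stationary)* if $-\nabla f(x)\in N_C(x)$. The two notions coincide where $C$ is Clarke regular.

All $v\in P_{T_C(x)}(-\nabla f(x))$ have the same norm
$$s(x):=\sqrt{\|\nabla f(x)\|^2-d(-\nabla f(x),T_C(x))^2},$$
which vanishes exactly at B-stationary points. The point $x$ is *$\varepsilon$-stationary* if $s(x)\le\varepsilon$. Every such $v$ satisfies $\langle\nabla f(x),v\rangle=-s(x)^2$ and, by Rockafellar and Wets (1998, Example 6.16 and Proposition 6.27(a)),
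$$-\nabla f(x)-v\in N_C(x). \tag{3}$$
Thus, if $x_k\to x_*$ in $C$ and $s(x_k)\to0$, then $x_*$ is M-stationary.

### 2.2 Semialgebraic sets

The following facts can be found in Bochnak et al. (1998) and van den Dries and Miller (1996, §4).

- Sets defined by first-order formulas from semialgebraic data are semialgebraic, and semialgebraic correspondences have semialgebraic selections.
- A bounded semialgebraic function on $(0,1]$ has a limit at $0$. A positive one is bounded below near $0$ by a power of the variable.
- A semialgebraic function is continuous on each cell of some finite cylindrical decomposition of its domain.
- The frontier $\overline S\setminus S$ of a nonempty semialgebraic set $S$ has smaller dimension than $S$.
- Every finite semialgebraic partition of $C$ can be refined into a *Whitney stratification*, a finite partition into semialgebraic $\mathcal C^2$ submanifolds. If a stratum $X$ meets the closure of another stratum $Y$, then $X\subseteq\overline Y\setminus Y$. Moreover, condition (a) holds: if $y_k\to x\in X$ with $y_k\in Y$, then every limit of the tangent spaces $T_Y(y_k)$ contains $T_X(x)$.

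The function $f$ is called *tame* if it is real-analytic or semialgebraic. In that case, for every $x_*\in C$, there exist $\vartheta\in(0,1)$ and $K$ such that, for all $x\in C$ near $x_*$,
$$|f(x)-f(x_*)|^{\vartheta}\le K s(x). \tag{4}$$
Indeed, Bolte et al. (2007, Theorem 3.1), applied to the sum of $f$ and the indicator function of $C$, gives this inequality with $d(-\nabla f(x),N_C(x))$ in place of $s(x)$. It remains to use (3).

### 2.3 Retracted line search

**Definition 1** (Hosseini and Uschmajew, 2019, §3.1.2). A *retraction* on $C$ assigns a point $R(x,v)\in C$ to every $x\in C$ and $v\in T_C(x)$, in such a way that $R(x,tv)=x+tv+o(t)$ as $t\to0^+$ for each fixed $(x,v)$.

The next algorithm is Algorithm 1 of Olikier (2024), written with a unit direction.

> **Algorithm 1.** Armijo line search with a retraction
>
> **Require:** a retraction $R$ on $C$ and $\beta,c\in(0,1)$.
>
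> **Input:** $x\in C$ with $s(x)>0$.
>
> 1. Choose a unit vector $u\in T_C(x)$ with *slope* $a:=-\langle\nabla f(x),u\rangle>0$.
> 2. Choose $\bar t>0$ and set $t\gets\bar t$.
> 3. While $f(R(x,tu))>f(x)-cat$, *reject* $t$ and set $t\gets\beta t$.
> 4. Return $R(x,tu)$.

A *run* is a finite or infinite sequence $(x_k)$ in which $x_{k+1}$ is an output of Algorithm 1 for the input $x_k$. The direction, slope, initial length, and accepted length at iteration $k$ are denoted by $u_k$, $a_k$, $\bar t_k$, and $t_k$. Furthermore, $\ell_k:=\|x_{k+1}-x_k\|$. A run that cannot be continued ends at a B-stationary point, so the asymptotic results below concern infinite runs.

A run is *gradient-related* if there exists $\omega\in(0,1]$ such that, for all $k$,
$$a_k\ge\omega s(x_k),\qquad \bar t_k\ge\omega s(x_k).$$
The first inequality is the angle condition of Schneider and Uschmajew (2015, Definition 2.5). In a *steepest descent run*, $u_k=v_k/\|v_k\|$ and $\bar t_k=\alpha_k\|v_k\|$, where $v_k\in P_{T_C(x_k)}(-\nabla f(x_k))$ and $\inf_k\alpha_k>0$. Such a run is gradient-related.

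If an infinite run accumulates at $x_*$, then $e_k:=f(x_k)-f(x_*)$ decreases strictly to $0$. If, moreover, the run is gradient-related and $e_k^\vartheta\le Ks(x_k)$, then $e_k-e_{k+1}\ge c\omega s(x_k)t_k$ and concavity give, as in Absil et al. (2005),
$$t_k\le K\big(e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\big). \tag{5}$$

## 3. Admissible filtrations of closed sets

This section introduces the data from which the retraction is built. Proposition 3 shows that such data always exist, and Proposition 4 makes them explicit on low-rank varieties.

**Definition 2.** An *admissible filtration* of $C$ consists of nonempty closed semialgebraic sets $C_0\subseteq\dots\subseteq C_p=C$, semialgebraic maps $\Pi_j:\mathcal E\to C_j$, and a constant $\kappa\ge1$ satisfying the following conditions, where $C_{-1}:=\emptyset$.

- **(A1)** Each $S_i:=C_i\setminus C_{i-1}$ is empty or a $\mathcal C^2$ submanifold, whose components may have different dimensions. For $y\in S_i$, the orthogonal projector onto $T_{S_i}(y)$ is denoted by $P_y$.
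- **(A2)** For all $j$ and $z\in\mathcal E$, $\|\Pi_j(z)-z\|\le\kappa\, d(z,C_j)$.
- **(A3)** For all $y\in S_i$ and $j\ge i$, $\|P_y(\Pi_j(z)-z)\|=o(d(z,C_j))$ as $z\to y$.
- **(A4)** For all $y\in S_i$, $d(x+v,C)=o(\|v\|)$ as $(x,v)\to(y,0)$ with $x\in S_i$ and $v\in T_C(x)$.

The *gap* of $x\in S_i$ is $\gamma(x):=d(x,C_{i-1})\in(0,\infty]$.

Condition (A4) is a first-order counterpart of condition 2 in Olikier et al. (2023, Assumption 2.2).

**Proposition 3.** *The set $C$ has an admissible filtration in which each $\Pi_j$ is a selection of $P_{C_j}$, the set $S_p$ is dense in $C$, and, for every $f$, the restriction of $s$ to each $S_i$ is continuous.*

*Proof.* For $x\in C$ and $t\in(0,1)$, define
$$g(x,t):=\sup_{\|u\|\le1,\ 0<t'\le t}\left|\frac{d(x+t'u,C)}{t'}-d(u,T_C(x))\right|.$$
This function is semialgebraic and nondecreasing in $t$. The quotient in (2) is bounded and semialgebraic in $t$, so the lower limit is a limit. The quotient is also $1$-Lipschitz in $u$. Hence $g(x,t)\to0$ as $t\to0^+$, for each $x$.

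A cylindrical decomposition gives a finite semialgebraic partition of $C$ such that, for each piece $A$, the function $g$ is continuous on $\{(x,t)\mid x\in A,\ 0<t<\xi_A(x)\}$ for some positive continuous $\xi_A$. Given $y\in A$ and $\eta>0$, choose $t_0<\xi_A(y)$ with $g(y,t_0)<\eta$. Then $g(x,t)\le g(x,t_0)<\eta$ for all $t\le t_0$ and all $x\in A$ near $y$. Thus,
$$g(x,t)\to0\quad\text{as }(x,t)\to(y,0),\ x\in A. \tag{6}$$

Refine the partition into a Whitney stratification. Label a stratum by $\dim C+1$ if it lies in the frontier of no stratum, and by its dimension otherwise. Renumber the labels in use as $0,\dots,p$, in increasing order, and let $C_j$ be the union of the strata with label at most $j$.

The frontier of a stratum consists of strata with smaller labels. Hence $C_j$ is closed and $S_i$ coincides locally with a single stratum, which gives (A1). Every stratum lies in the closure of one with label $p$, so $S_p$ is dense. Property (6) gives (A4). It also gives the continuity of $(x,u)\mapsto d(u,T_C(x))$ on $S_i\times\mathcal E$, and thus that of $s$ on $S_i$.

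Let $\Pi_j$ be a semialgebraic selection of $P_{C_j}$. Then (A2) holds with $\kappa=1$, and $\Pi_j(z)-z$ is normal at $\Pi_j(z)$ to the stratum containing that point. If $z\to y\in S_i$ and $j\ge i$, then $\Pi_j(z)\to y$. Therefore, (A3) follows from condition (a) and the continuity of tangent spaces along a stratum. ∎

Let now $\mathcal E$ be a space of matrices or tensors with the Frobenius norm, and let
$$C=\{x\in\mathcal E\mid \operatorname{rank}x_{(e)}\le r_e\text{ for } e=1,\dots,J\}. \tag{7}$$
Here $x_{(e)}$ is the matrix $x$ itself (determinantal variety, $J=1$), the unfolding with rows indexed by mode $e$ (Tucker variety), or the unfolding with rows indexed by modes $1,\dots,e$ (tensor-train variety).

Given a rank tuple $\mathbf k\le\mathbf r$ and $z_0:=z\in\mathcal E$, obtain $z_e$ from $z_{e-1}$ by a rank-$k_e$ truncated SVD of the $e$th unfolding, and set $H_{\mathbf k}(z):=z_J$. This is the usual sequential truncation. Step $e$ multiplies each earlier unfolding on the right by a matrix, so the rank tuple of $H_{\mathbf k}(z)$ is at most $\mathbf k$. Let $\delta_{\mathbf k}(z)$ be the maximum over $e$ of the distance from $z_{(e)}$ to the matrices of rank at most $k_e$. All ties are broken semialgebraically.

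**Proposition 4.** *For the set (7), let $p:=\sum_e r_e$ and $C_j:=\{x\in C\mid\sum_e\operatorname{rank}x_{(e)}\le j\}$. Let $\Pi_j(z):=H_{\mathbf k}(z)$, where $\mathbf k$ minimizes $\delta_{\mathbf k}(z)$ subject to $\mathbf k\le\mathbf r$ and $\sum_ek_e\le j$. These data form an admissible filtration with $\kappa=2^J$.*

*Proof.* The tensors with a fixed rank tuple form a smooth submanifold (Uschmajew and Vandereycken, 2020). The set $S_i$ is a finite disjoint union of such manifolds, each open in $S_i$ because the rank is lower semicontinuous. This gives (A1).

Since $\|z_e-z_{e-1}\|\le\delta_{\mathbf k}(z)+\|z_{e-1}-z\|$, induction gives
$$\sum_e\|z_e-z_{e-1}\|\le2^J\delta_{\mathbf k}(z). \tag{8}$$
The minimizing tuple satisfies $\delta_{\mathbf k}(z)\le d(z,C_j)$, whence (A2).

Let $z\to y\in S_i$ and $j\ge i$. By (8), every $z_e$ tends to $y$. The increment $w:=z_e-z_{e-1}$ satisfies $w_{(e)}^\top(z_e)_{(e)}=0$ and $w_{(e)}(z_e)_{(e)}^\top=0$. Every limit of $w/\|w\|$ satisfies the same equations with $y$ in place of $z_e$. Such a limit is normal at $y$ to the manifold on which the $e$th rank is constant, and that manifold contains $S_i$ near $y$. Thus $P_yw=o(\|w\|)$, and (8) gives (A3).

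Finally, let $v\in T_C(x)$. Then $v_{(e)}$ is tangent at $x_{(e)}$ to the matrices of rank at most $r_e$. By Schneider and Uschmajew (2015, Theorem 3.2), in bases of singular vectors of $x_{(e)}$,
$$x_{(e)}+v_{(e)}=\begin{bmatrix}\Sigma+V_{11}&V_{12}\\V_{21}&V_{22}\end{bmatrix},\qquad\operatorname{rank}V_{22}\le r_e-\operatorname{rank}x_{(e)},$$
where $\Sigma$ contains the nonzero singular values. Adding $V_{21}(\Sigma+V_{11})^{-1}V_{12}$ to $V_{22}$ yields a matrix of rank at most $r_e$. For $x\in S_i$ near $y\in S_i$, the matrix $\Sigma^{-1}$ is bounded. Hence $\delta_{\mathbf r}(x+v)=O(\|v\|^2)$, and (8) gives (A4). ∎

The next lemma states the conditions of Definition 2 in uniform form.

**Lemma 5.** *Fix an admissible filtration. For every $\eta\in(0,1]$, there exists $\tau_0(\eta)\in(0,\eta]$ such that, for all $i$ and all $y\in S_i$ with $\|y\|\le1/\eta$ and $\gamma(y)\ge\eta$:*

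- *(U1) $\|(z-y)-P_y(z-y)\|\le\eta\|z-y\|$ for all $z\in C_i\cap B[y,\tau_0(\eta)]$;*
- *(U2) $\|P_y(\Pi_j(z)-z)\|\le\eta\, d(z,C_j)$ for all $j\ge i$ and $z\in B[y,\tau_0(\eta)]$;*
- *(U3) $d(y+v,C)\le\eta\|v\|$ for all $v\in T_C(y)$ with $\|v\|\le\tau_0(\eta)$.*

*Moreover, $\tau_0(\eta)\ge\eta^N/K$ for some constants $N,K\ge1$.*

*Proof.* For fixed $\eta$ and $i$, the points $y$ under consideration form a compact subset of $S_i$. If no radius worked, one inequality would fail along a sequence $y_k\to y\in S_i$ with radii tending to $0$. Since $P_{y_k}\to P_y$, this would contradict (A1), (A2)–(A3), or (A4), respectively. Let $\tau_0(\eta)$ be half the supremum of the valid radii in $(0,\eta]$. This function is positive, nondecreasing, and semialgebraic, which gives the lower bound. ∎

## 4. Stratified retractions on closed sets

This section defines the retraction and bounds the length of the sequences that it generates. Proposition 6 first explains why a new retraction is needed. The condition $\|R(x,v)-x\|\le M\|v\|$ is assumed in Schneider and Uschmajew (2015, (2.13)) and holds for projective retractions, but it leads to jamming even on a half-plane.

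**Proposition 6.** *Let $R$ be a retraction on $C=\mathbb R\times[0,\infty)$ such that $\|R(x,v)-x\|\le M\|v\|$ for some $M\ge1$. If $\beta<c/(4M)$, then there is a linear function $f$ with a steepest descent run that converges to a point that is not M-stationary.*

*Proof.* Write $x=(\xi,\zeta)$ and let $f(x):=\zeta+c\xi/(2M)$, which has no M-stationary point. At a point with $\zeta\in(0,1]$, the steepest slope is at least $1$. Thus a length $t$ that passes the Armijo test decreases $\zeta$ by at least $ct/2$, and therefore $t\le2\zeta/c$.

Choose $\bar t\in(\beta,1]$ such that $\zeta/(2M)\in\{\bar t,\beta\bar t,\beta^2\bar t,\dots\}$. The larger lengths in this list exceed $2\zeta/c$ and are rejected. Hence the accepted length is at most $\zeta/(2M)$, and $\zeta$ remains positive. Starting from $(0,1)$, this gives an infinite run with $\sum_k\ell_k\le M\sum_kt_k\le2M/c$. ∎

Fix an admissible filtration and define, for $j\in\{0,\dots,p\}$,
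$$\theta_j:=\frac{j+1}{p+1},\qquad\lambda_j:=2-\theta_j.$$
For $\sigma\ge0$ and $z\in C$, the *rounding* $Q_\sigma(z)$ is obtained by applying $\Pi_{p-1},\Pi_{p-2},\dots,\Pi_0$ in turn. The process stops before $\Pi_j$ if the current point is at distance greater than $\sigma$ from $C_j$.

**Definition 7.** Let $x\in C$, $v\in T_C(x)$, and $\hat t:=\min\{1,\|v\|\}$. The *level* of $(x,v)$ is the smallest $j<p$ such that
$$0<d(x,C_j)\le\hat t^{\,\theta_j},$$
or $p$ if there is no such $j$. With $j$ this level, the *stratified retraction* is
$$R(x,v):=Q_{\hat t^{3/2}}\big(\Pi_j(x+\lambda_jv)\big).$$

The three features of this map are all used in Section 5. It jumps to $C_j$ even if $v$ is much shorter than the distance to $C_j$. It moves faster at lower levels. It never lands extremely close to a set $C_j$ without landing on it.

On $\mathbb R^{m\times n}_{\le r}$, one computes a rank-$j$ truncated SVD of $x+\lambda_jv$, a matrix of rank at most $2r$, and discards the singular values not exceeding $\hat t^{3/2}$. The cost is that of the projective retraction.

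**Proposition 8.** *The map $R$ is a semialgebraic retraction on $C$. With the notation of Definition 7 and $x':=R(x,v)$:*

- *(a) $d(x,C_j)\le\hat t^{\,\theta_j}$, $x'\in C_j$, and $\|x'-\Pi_j(x+\lambda_jv)\|\le p\kappa\hat t^{3/2}$;*
- *(b) $d(x',C_i)\notin(0,\hat t^{3/2}]$ for all $i$;*
- *(c) $\|x'-x\|\le K_0\|v\|+\kappa\, d(x,C_j)$, where $K_0:=2+(p+2)\kappa$.*

*Proof.* By (A2), $\Pi_i$ fixes $C_i$, and each map applied by $Q_\sigma$ moves the current point by at most $\kappa\sigma$. This gives (a). If the rounding stops before $\Pi_i$, its output lies in $C_{i+1}$ at distance greater than $\sigma$ from $C_i$. Otherwise, its output lies in $C_0$. This gives (b). Statement (c) follows from (a), (A2), $\lambda_j\le2$, and $\hat t^{3/2}\le\|v\|$.

For fixed $(x,v)$ and small $t$, the level of $(x,tv)$ is $p$. Since $\lambda_p=1$, (a), (A2), and (A4) give $R(x,tv)=x+tv+o(t)$. Every operation in the definition of $R$ is semialgebraic. ∎

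Until the end of Section 6, $R$ is the stratified retraction and $j_k$ is the level of $(x_k,t_ku_k)$. A single jump can be much longer than $t_k$. The next lemma shows that, except for one jump per level, the jumps are paid for by earlier steps.

**Lemma 9.** *There is a constant $K$, depending only on $p$ and $\kappa$, such that, for every run and all $l<m$,*
$$\sum_{k=l}^{m-1}\ell_k\le K\Big(\sum_{k=l}^{m-1}t_k+\max_{l\le k<m}d(x_k,C_{j_k})\Big).$$

*Proof.* Let $T$ and $b$ be the sum and the maximum on the right-hand side. Let $L_j$ be the sum of the $\ell_k$ with $l\le k<m$ and $j_k\ge j$, so that $L_{p+1}=0$.

Consider a step $k$ of level $j$ that is not the first of that level in the range. Let $k'<k$ be the last step of level at most $j$. Then $x_{k'+1}\in C_j$, and thus $d(x_k,C_j)\le\sum_{k'<\nu<k}\ell_\nu$. The steps in this sum have levels greater than $j$, and distinct $k$ give disjoint sets of steps. By Proposition 8(c),
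$$L_j\le L_{j+1}+K_0T+\kappa(b+L_{j+1}).$$
Downward induction on $j$ bounds $L_0$. ∎

## 5. A uniform lower bound on the accepted step length

For an arbitrary retraction, the Armijo condition holds below a threshold that depends on the point and the direction (Olikier, 2024, §5). This section proves that, for the stratified retraction, one lower bound is valid along a whole run. Nothing is assumed about the directions except a bound on their slopes.

**Theorem 10.** *Let $R$ be the stratified retraction, let $\beta,c\in(0,1)$, and let $\mathcal K\subseteq C$ be compact. For every $\varepsilon\in(0,1]$, there exists $t_*(\varepsilon)>0$ with the following property. If $x_0,\dots,x_n$ is a run in $\mathcal K$ such that $\gamma(x_0)\ge\varepsilon$ and $\min\{a_k,\bar t_k\}\ge\varepsilon$ for all $k<n$, then $t_k\ge t_*(\varepsilon)$ for all $k<n$. Consequently,*
$$n\le\frac{f(x_0)-\min_{\mathcal K}f}{c\,\varepsilon\, t_*(\varepsilon)}.$$
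*If $\nabla f$ is locally Lipschitz, then $t_*(\varepsilon)\ge\varepsilon^q/K$, where $q$ depends only on the filtration and $K$ does not depend on $\varepsilon$.*

*Proof.* Let $\mathcal K'$ be the set of points within distance $2$ of $\mathcal K$. The constants implied by $O(\cdot)$ depend only on $p$, $\kappa$, $\beta$, $c$, and $\max_{\mathcal K'}\|\nabla f\|$. Let $M$ be a constant that is sufficiently large in terms of these quantities and of $\max_{x\in\mathcal K'}\|x\|$.

For $\delta\in(0,\varepsilon]$, set $\eta:=\delta/M$. Choose $\tau\in(0,\tau_0(\eta)]$ such that $\|\nabla f(z)-\nabla f(z')\|\le\eta$ whenever $z,z'\in\mathcal K'$ and $\|z-z'\|\le\tau$. Define
$$\chi=\chi(\delta):=\tau^{p+4}.$$
If $\nabla f$ is locally Lipschitz, Lemma 5 allows a choice with $\chi(\delta)\ge\delta^{N(p+4)}/K$.

**Step 1: a large gap gives a long step.** *If $k<n$ and $\gamma(x_k)\ge\delta$, then $t_k\ge\chi^2$.*

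Let $t\le\chi$. Since $t^{\theta_0}\le\tau<\delta$, the level of $(x_k,tu_k)$ is $p$. Proposition 8(a), (A2), and (U3) give $R(x_k,tu_k)=x_k+tu_k+O(\eta t)$. Hence
$$f(R(x_k,tu_k))=f(x_k)-a_kt+O(\eta t).$$
As $a_k\ge M\eta$, the length $t$ passes the Armijo test. Therefore, $t_k\ge\min\{\bar t_k,\beta\chi\}\ge\chi^2$.

**Step 2: the run cannot creep toward a lower set.** *Let $i<p$, $d_k:=d(x_k,C_i)$, $l\le m\le n$, and $D:=d_l$. Assume that $d(x_l,C_{i-1})\ge\delta$ and that $0<d_k\le D\le\chi$ for $l\le k\le m$. Then $d_m\ge\eta D$.*

Assume $m>l$. Let $y\in P_{C_i}(x_l)$ and $B:=B[y,\tau]\subseteq\mathcal K'$. Then $y\in S_i$, $\gamma(y)\ge\eta$, and $\|y\|\le1/\eta$, so Lemma 5 applies at $y$. Define
$$h:=P_y\nabla f(y),\qquad\phi(z):=f(z)-f(y)-\langle h,z-y\rangle.$$
The function $\phi$ vanishes at $y$ and is $O(1)$-Lipschitz on $B$. By (U1) and the choice of $\tau$,
$$\phi(z)=O(\eta\|z-y\|)\quad\text{for all }z\in C_i\cap B. \tag{9}$$
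The argument shows that $\phi$ starts at a value that is at most slightly positive and then decreases steadily. By (9), this keeps the run away from $C_i$.

*The accepted steps are short.* Let $l\le k<m$. Since $x_{k+1}\notin C_i$, it holds that $j_k>i$. Thus $\min\{1,t_k\}^{\theta_i}<d_k\le D$. It follows that $t_k<D$ and $t_k^{\theta_{i+1}}=t_k^{\theta_i}t_k^{\theta_0}\le\eta D$. By Proposition 8,
$$t_k\le\eta D,\qquad d(x_k,C_{j_k})\le\eta D,\qquad\ell_k=O(\eta D). \tag{10}$$

Call an index $k\in\{l,\dots,m-1\}$ *near* if $\|x_k-y\|\le D/\eta$. The index $l$ is near. Let $k$ be near, let $t\le\tau^2$, and assume that $(x_k,tu_k)$ has level $j\ge i$. Then $x_k+\lambda_jtu_k$ and $R(x_k,tu_k)$ lie within $O(t+D)$ of $x_k$, and thus in $B$. Since $h=P_yh$, (U2) and Proposition 8(a) give
$$\langle h,R(x_k,tu_k)-x_k\rangle=\lambda_jt\langle h,u_k\rangle+O\big(\eta(t+d(x_k,C_j))\big). \tag{11}$$

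*Two rejected trials.* Let $k$ be near and $t'\in\{\eta D,\,D/\eta^2\}$. Then $t_k\le t'$ and $t'/\beta\le\tau^{p+1}\le\bar t_k$. Hence some length $t\in(t',t'/\beta]$ was rejected at iteration $k$, and $t\le\tau^2$ because $p\ge1$. Its level is exactly $i$, since
$$t^{\theta_0}\le\tau<\delta/2\le d(x_k,C_{i-1}),\qquad t^{\theta_i}\ge(\eta D)^{p/(p+1)}\ge D\ge d_k>0.$$
Therefore, $y':=R(x_k,tu_k)$ lies in $C_i\cap B$, and the rejection reads
$$-ca_kt<\phi(y')-\phi(x_k)+\langle h,y'-x_k\rangle. \tag{12}$$

First, take $k=l$ and $t'=\eta D$. Then $t=O(\eta D)$ and $\|y'-y\|=O(D)$. By (9), (11), and (12),
$$\phi(x_l)\le O(\eta D). \tag{13}$$

Second, take any near $k$ and $t'=D/\eta^2$. Then $\|x_k-y\|\le\eta t$ and $\|y'-y\|=O(t)$, so both $\phi(x_k)$ and $\phi(y')$ are $O(\eta t)$. By (11) and (12),
$$-\langle h,u_k\rangle\le\frac{ca_k}{\lambda_i}+O(\eta). \tag{14}$$

*The accepted steps decrease $\phi$.* Let $k$ be near. Combine the Armijo condition, (11), (14), and $d(x_k,C_{j_k})\le\ell_k$ to get
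$$\phi(x_{k+1})-\phi(x_k)\le-c\Big(1-\frac{\lambda_{j_k}}{\lambda_i}\Big)a_kt_k+O\big(\eta(t_k+\ell_k)\big). \tag{15}$$
Since $j_k>i$, the first term on the right is at most $-c'\delta t_k$, where $c':=c/(2p+2)$. This is where the larger speed at lower levels is used.

*Summation.* Let $l<\nu\le m$ be such that $l,\dots,\nu-1$ are near. Set $T:=\sum_{k=l}^{\nu-1}t_k$ and $\Lambda:=\sum_{k=l}^{\nu-1}\ell_k$. Lemma 9 and (10) give $\Lambda=O(T+\eta D)$. By (13) and (15),
$$\phi(x_\nu)\le-c'\delta T+O(\eta(T+D)).$$
On the other hand, $x_\nu$ and a projection $y''$ of $x_\nu$ onto $C_i$ lie in $B$ by (10), and $\|y''-y\|\le2D+\Lambda$. By (9),
$$\phi(x_\nu)\ge\phi(y'')-O(d_\nu)\ge-O\big(d_\nu+\eta(T+D)\big).$$
Since $\delta=M\eta$, the two bounds imply $T=O((d_\nu+\eta D)/\delta)$. The same estimate follows for $\Lambda$. For $M$ large enough,
$$\Lambda\le\tfrac14\big(d_\nu/\eta+D\big). \tag{16}$$
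As $d_\nu\le D$ and $\eta\le\frac12$, it follows that $\|x_\nu-y\|\le D+\Lambda\le D/\eta$. By induction, all of $l,\dots,m-1$ are near, and (16) holds for $\nu=m$. Then $D\le d_m+\Lambda\le\frac34d_m/\eta+\frac14D$, that is, $d_m\ge\eta D$.

**Step 3: the gap stays large.** Define $\delta_{-1}:=\varepsilon$ and $\delta_i:=\chi(\delta_{i-1})^{6p+7}$. *For every $i<p$,*
$$d(x_k,C_j)\notin(0,\delta_i)\quad\text{for all }j\le i\text{ and }k\le n. \tag{17}$$

This is trivial for $i=-1$. Assume it for $i-1$, and use the notation above with $\delta:=\delta_{i-1}$. Let $m\le n$ satisfy $0<d_m<\chi^3$. It suffices to prove that $d_m\ge\chi^{6p+7}$.

Let $l_0$ be the smallest index such that $d_k>0$ for $l_0\le k\le m$. If $l_0=0$, then $d_{l_0}\ge\gamma(x_0)\ge\chi^3$. Otherwise, $x_{l_0-1}\in C_i$ has gap at least $\delta$ by the induction hypothesis. Step 1 and Proposition 8(b) then give $d_{l_0}\ge\chi^3$ again.

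Let $l_1\in\{l_0,\dots,m-1\}$ be the last index with $d_{l_1}\ge\chi^3$. If $t_{l_1}\le\chi^{4p+4}$, then Proposition 8 gives $\ell_{l_1}=O(\chi^4)$, so $d_{l_1+1}\ge\chi^3/2$. Otherwise, Proposition 8(b) gives $d_{l_1+1}\ge\chi^{6p+6}$. The latter bound thus holds in both cases.

Let $l$ maximize $d_l$ over $\{l_1+1,\dots,m\}$. Then $\chi^{6p+6}\le d_l\le\chi$, and $d(x_l,C_{i-1})\ge\delta$ by the induction hypothesis. Step 2 gives $d_m\ge\eta\chi^{6p+6}\ge\chi^{6p+7}$, which proves (17).

By (17), every iterate has gap at least $\delta_{p-1}$. Step 1 gives the theorem with $t_*(\varepsilon):=\chi(\delta_{p-1})^2$, and the bound on $n$ follows by summing the Armijo conditions. The power bound on $\chi$ yields the one on $t_*$. ∎

**Corollary 11.** *Let $\nabla f$ be locally Lipschitz and let $\{x\in C\mid f(x)\le f(x_0)\}$ be compact. For every $\varepsilon\in(0,\min\{1,\gamma(x_0)\}]$, a gradient-related run from $x_0$ with the stratified retraction performs at most $K\varepsilon^{-q-1}$ iterations before reaching an $\varepsilon$-stationary point, where $K$ does not depend on $\varepsilon$.*

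*Proof.* Apply Theorem 10 to the sublevel set, with $\omega\varepsilon$ in place of $\varepsilon$. ∎

## 6. Convergence of the retracted line-search method

This section draws the asymptotic consequences of Theorem 10, first for all cost functions and then for generic ones.

**Theorem 12.** *Let $x_*$ be an accumulation point of an infinite gradient-related run with the stratified retraction.*

- *(a) Some subsequence converges to $x_*$ with $s(x_k)\to0$. Thus $x_*$ is M-stationary, and it is B-stationary if $C$ is Clarke regular at $x_*$.*
- *(b) If (4) holds near $x_*$, in particular if $f$ is tame, then $\sum_kt_k<\infty$, $\sum_k\ell_k<\infty$, and the run converges to $x_*$.*

*Proof.* Both parts rely on the following observation. Suppose that there are a ball $B=B[x_*,\rho]$ and numbers $b_l\to0$ such that, for large $l$,
$$x_l,\dots,x_{m-1}\in B\quad\Longrightarrow\quad\sum_{k=l}^{m-1}t_k\le b_l.$$
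For such $l$ and $m$, Lemma 9 and Proposition 8(a) give $\sum_{k=l}^{m-1}\ell_k\le K(b_l+b_l^{\theta_0})$. Choose $l$ so that this bound and $\|x_l-x_*\|$ are at most $\rho/2$. By induction on $m$, the run stays in $B$ from $l$ on. Hence $\sum_kt_k$ and $\sum_k\ell_k$ are finite, and $x_k\to x_*$.

If (a) fails, there is $\varepsilon\in(0,1]$ such that $\min\{a_k,\bar t_k\}\ge\varepsilon$ for all large $k$ with $x_k\in B[x_*,\varepsilon]$. The observation applies with $b_l:=e_l/(c\varepsilon)$. The infinite run starting at $x_l$ then contradicts Theorem 10, applied with $\min\{\varepsilon,\gamma(x_l)\}$ in place of $\varepsilon$.

For (b), (5) shows that the observation applies with $b_l:=Ke_l^{1-\vartheta}$. ∎

By part (a), an apocalypse is the only remaining way for the method to fail. The next theorem shows that this does not happen generically. The dimension count in its proof follows Drusvyatskiy et al. (2016) and Pauwels (2024).

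**Theorem 13.** *Let $f$ be $\mathcal C^2$. For Lebesgue-almost every $w\in\mathcal E$, the following holds for the cost function $f_w:=f-\langle w,\cdot\rangle$ and the stratified retraction. Every infinite gradient-related run with an accumulation point $x_*$ converges to $x_*$, which is B-stationary. If the run is a steepest descent run, then it eventually lies in the set $S_i$ containing $x_*$ and converges R-linearly.*

*Proof.* Let $G$ be the graph of $\widehat N_C$, and let $\mathcal N_i:=\{(x,z)\mid x\in S_i,\ P_xz=0\}$. The nonempty sets $\mathcal N_i$ are disjoint semialgebraic $\mathcal C^1$ manifolds of dimension $\dim\mathcal E$, and they cover $G$. The union $Z$ of the frontiers of all sets $\mathcal N_i\cap G$ and $\mathcal N_i\setminus G$ has smaller dimension.

Let $\Phi(x,z):=\nabla f(x)+z$. By Sard's theorem, almost every $w$ lies outside $\Phi(Z)$ and is a regular value of every $\Phi|_{\mathcal N_i}$. Fix such a $w$, and let $s$ refer to $f_w$.

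Let $x_*\in S_i$ and $z_*:=-\nabla f_w(x_*)$. By Theorem 12(a), $(x_*,z_*)\in\overline G$. This point is not in $Z$, so it belongs to $\mathcal N_i\cap G$ and to the closure of none of the other sets used to define $Z$. Hence $G$, $\overline G$, and $\mathcal N_i$ coincide near $(x_*,z_*)$. In particular, $x_*$ is B-stationary.

Let $x\in C$ be near $x_*$ with $s(x)$ small, and let $v\in P_{T_C(x)}(-\nabla f_w(x))$. By (3), $(x,-\nabla f_w(x)-v)$ lies in $\overline G$, hence in $\mathcal N_i$, and its image under $\Phi$ is $w-v$. Thus $x\in S_i$. Since $\Phi|_{\mathcal N_i}$ is a local diffeomorphism at $(x_*,z_*)$ and $x_*$ is a critical point of $f_w|_{S_i}$,
$$\|x-x_*\|\le Ks(x),\qquad|f_w(x)-f_w(x_*)|\le Ks(x)^2. \tag{18}$$
These inequalities are trivial when $s(x)$ is not small. Therefore, (4) holds and Theorem 12(b) gives convergence.

Consider now a steepest descent run. Let $x\in S_i$ be near $x_*$, and write $-\nabla f_w(x)=v+z$ with $v:=-P_x\nabla f_w(x)$. Then $(x,z)\in\mathcal N_i$ is near $(x_*,z_*)$, so $z\in\widehat N_C(x)$. For all $v'\in T_C(x)$, it follows that $\|v+z-v'\|^2\ge\|z\|^2+\|v-v'\|^2$. Hence the steepest descent direction $u=v/\|v\|$ is tangent to $S_i$.

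For small $t$, uniformly in $x$, the level of $(x,tu)$ is $p$ and $d(x+tu,C_i)=O(t^2)$. By (A2), each of $\Pi_p,\dots,\Pi_i$ moves the point by $O(t^2)$, which is $o(t^{3/2})$. The rounding therefore reaches $C_i$ and stops there. Thus
$$R(x,tu)\in S_i,\qquad R(x,tu)=x+tu+O(t^2). \tag{19}$$

By Theorem 12(a), infinitely many iterates have small $s$, and thus lie in $S_i$. Since $t_k\to0$, (19) shows that all late iterates lie in $S_i$. By (19) again, all lengths below $s(x_k)/K$ pass the Armijo test, so $t_k\ge s(x_k)/K$. Hence $e_k-e_{k+1}\ge s(x_k)^2/K$. With (18), this shows that $e_k$ decreases geometrically and that $\|x_k-x_*\|\le K\sqrt{e_k}$. ∎

## 7. On retractions that ensure Bouligand stationarity

This section asks whether a retraction can also rule out apocalypses without any genericity assumption. The answer is positive for tame functions (Section 7.1) and, on the determinantal variety, negative for $\mathcal C^1$ functions (Section 7.2).

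### 7.1 Tame cost functions

The retraction below hides a global search in the backtracking and is not meant to be implemented. It shows that the failure for a polynomial cost function in Levin et al. (2023, §2.2) depends on the choice of the retraction.

**Theorem 14.** *There exists a retraction on $C$ such that, for every tame $f$ and all $\beta,c\in(0,1)$, every accumulation point of every bounded infinite gradient-related run is B-stationary.*

*Proof.* Use the filtration of Proposition 3, and set $\hat\gamma:=\min\{\gamma,\frac12\}$. Let $(z_N)_{N\ge0}$ be a sequence in $S_p$ whose every tail is dense in $C$. Set $\rho_N:=2^{-N-1}\min_{N'\le N}\hat\gamma(z_{N'})$. Define $R(x,v):=z_N$ if
$$\hat\gamma(x)^{N+1}<\min\{1,\|v\|\}\le\hat\gamma(x)^N\quad\text{and}\quad\hat\gamma(x)\le\rho_N,$$
and call such a trial a *probe of index $N$*. If there is no such $N$, define $R(x,v):=\Pi_p(x+v)$. On a set where $\hat\gamma$ is bounded below, sufficiently short trials are not probes. Hence $R$ is a retraction by (A4).

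Consider a run as in the statement, and let $f_*:=\lim_kf(x_k)$. If $f_*=\inf_Cf$, the accumulation points are minimizers, and there is nothing to prove. Assume that $f_*>\inf_Cf$.

Cover the compact set of accumulation points with finitely many neighborhoods on which (4) holds. This gives one $\vartheta\in(0,1)$ such that $e_k^\vartheta\le Ks(x_k)$ for large $k$. A step that is not a probe satisfies $\ell_k\le2t_k$. By (5), there is a constant $K_1$ such that, if $l$ is large and none of the steps $l,\dots,m-1$ is a probe, then
$$\sum_{k=l}^{m-1}\ell_k\le K_1e_l^{1-\vartheta}. \tag{20}$$

*Claim: only finitely many $l$ satisfy $\hat\gamma(x_l)\le2K_1e_l^{1-\vartheta}$.*

Assume the contrary. Along these indices, $\hat\gamma(x_l)\to0$ and $\bar t_l\ge\hat\gamma(x_l)^{\vartheta/(1-\vartheta)}/K$. Choose $N>\vartheta/(1-\vartheta)$ with $f(z_N)<f_*$. For large such $l$, it holds that $\bar t_l\ge\hat\gamma(x_l)^N$ and $\hat\gamma(x_l)\le\min\{\rho_N,\beta\}$.

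Thus one of the lengths $\bar t_l,\beta\bar t_l,\dots$ lies in $(\hat\gamma(x_l)^{N+1},\hat\gamma(x_l)^N]$. It yields $z_N$ and passes the Armijo test for large $l$, and all longer trials are probes of index at most $N$. Hence $x_{l+1}\in\{z_0,\dots,z_N\}$ for infinitely many $l$. This is impossible because $f$ decreases strictly, which proves the claim.

Suppose that infinitely many probes are accepted. Their indices are distinct, so infinitely many pairs of consecutive accepted probes have indices $N<N'$. For such a pair, let $x_l=z_N$ be the result of the first probe and $x_m$ the point from which the second is made. Then $\hat\gamma(x_m)\le\rho_{N'}\le\hat\gamma(x_l)/2$. Since $x_l\in S_p$, this forces $\|x_m-x_l\|\ge\hat\gamma(x_l)/2$. Together with (20), this contradicts the claim.

Therefore, finitely many probes are accepted. By (20), the run converges to some $x_*\in S_i$, and $\|x_k-x_*\|\le K_1e_k^{1-\vartheta}$ for large $k$. If $x_k\notin C_i$, then $\hat\gamma(x_k)\le\|x_k-x_*\|$. By the claim, $x_k\in C_i$, and thus $x_k\in S_i$, for all large $k$. In particular, $\hat\gamma(x_k)$ is bounded below and $s(x_k)\to s(x_*)$.

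If $s(x_*)>0$, then $a_k$ and $\bar t_k$ are bounded below, so $t_k\to0$ and $t:=t_k/\beta$ is rejected for large $k$. However, (A4) gives $f(R(x_k,tu_k))=f(x_k)-a_kt+o(t)$, a contradiction. Hence $s(x_*)=0$. ∎

### 7.2 Continuously differentiable cost functions

The last result shows that M-stationarity in Theorem 12(a) cannot be replaced with B-stationarity, whatever the retraction.

**Theorem 15.** *For every retraction $R$ on $C=\mathbb R^{m\times n}_{\le r}$ and all $\beta,c\in(0,1)$, there is a $\mathcal C^1$ function with a bounded steepest descent run, with $\alpha_k=1$ for all $k$, that accumulates at a point that is not B-stationary.*

*Proof.* Assume that there is no such function. Runs on auxiliary functions are first used to find steps of $R$ that approach $0$. A single function that produces all these steps is then constructed.

*A horn without critical points.* Let $\Delta:=\operatorname{diag}(I_r,0)\in\mathbb R^{m\times n}$, $\xi(X):=\langle X,\Delta\rangle/r$, and $\zeta(X):=X-\xi(X)\Delta$. On $\{\xi>0\}$, define
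$$F:=\xi+\|\zeta\|^2/\xi^4.$$
Where $F\le\frac12$, it holds that $\|\zeta\|\le\xi^2\le\xi/2$. There, the leading $r\times r$ block of $X$ is invertible, with inverse of norm $O(1/\xi)$.

The restriction of $F$ to the manifold of rank-$r$ matrices is smooth and semialgebraic, so it has finitely many critical values. Choose $\mu\in(0,\frac14)$ smaller than all of them, and let
$$H:=\{X\in C\mid\xi(X)>0,\ F(X)\le\mu\}.$$
The set $H$ is bounded and consists of rank-$r$ matrices, none of which is B-stationary for $F$.

*The steps.* Start from $X_0:=\mu\Delta$ and proceed in stages $j=1,2,\dots$. At the beginning of stage $j$, let $X\in H$ be the current point. Choose $0<\rho_j<\min\{\xi(X),1/j\}$, and consider the compact set $H_j:=H\cap\{\xi\ge\rho_j\}$.

Since $F$ is locally Lipschitz and bounded on $H$, there is $L_j$ such that $F(Y)-F(Y')\le L_j\|Y-Y'\|$ for all $Y\in H_j$ and $Y'\in H$. Choose $\eta_j>0$, nonincreasing in $j$, with $\eta_jL_j\le1/j$. Let $\varphi_j$ be a smooth $[0,1]$-valued function with compact support in $\{\xi>0\}$ that equals $1$ near $H_j$. Run steepest descent, with $\alpha_k=1$, on
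$$f_j:=\eta_j\big(\varphi_jF+(1-\varphi_j)\mu\big).$$

If $X_k\in H_j$, then $X_{k+1}=R(X_k,W_k)$, where $W_k:=t_ku_k\ne0$ and $t_k\le a_k$. Hence $f_j(X_{k+1})\le\eta_jF(X_k)-c\|W_k\|^2<\eta_j\mu$. This forces $X_{k+1}\in H$ and $\eta_jF(X_{k+1})\le f_j(X_{k+1})$. Therefore,
$$c\|W_k\|^2\le\eta_j\big(F(X_k)-F(X_{k+1})\big). \tag{21}$$
By the assumption, the run cannot remain in $H_j$. Stage $j$ ends at its first iterate outside $H_j$.

Concatenating the stages gives a sequence $(X_k)$ in $H$ that accumulates at $0$. Let $\Omega$ be its set of accumulation points, and set $b_k:=c\sum_{l\ge k}\|W_l\|^2$, which is finite by (21). If step $k$ belongs to stage $j$ and $l>k$, then
$$0<b_k-b_l\le\eta_j\big(F(X_k)-F(X_l)\big)\le\|X_k-X_l\|/j. \tag{22}$$
Letting $l\to\infty$ along subsequences gives $0<b_k\le d(X_k,\Omega)/j$. Thus the $X_k$ are distinct isolated points of the compact set $\Gamma:=\Omega\cup\{X_k\mid k\ge0\}$.

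*The function.* Prescribe the value $b_k$ and the gradient $-W_k$ at $X_k$, and zero value and gradient on $\Omega$. Since $W_k\to0$, the prescribed gradient is continuous on $\Gamma$. For every $j$, two distinct and sufficiently close points of $\Gamma$ belong to $\Omega$ or to stages at least $j$. By (22), their values differ by at most $1/j$ times their distance. Moreover, their gradients tend to zero as $j\to\infty$. The first-order Taylor remainders are therefore uniformly negligible compared with the distance. By Whitney's extension theorem (Whitney, 1934), some $\mathcal C^1$ function $g$ on $\mathbb R^{m\times n}$ realizes these data.

Write $X=\left[\begin{smallmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{smallmatrix}\right]$ with $X_{11}\in\mathbb R^{r\times r}$. Let $\psi$ be a smooth function equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. Let $g_0(X)$ be the top left entry of
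$$X_{22}-\psi(F(X))\,X_{21}X_{11}^{-1}X_{12},$$
where the second term is zero outside $\{\xi>0,\ F\le\frac12\}$. On that set, $X_{21}X_{11}^{-1}X_{12}=O(\xi^3)$, its derivative is $O(\xi)$, and $\nabla F=O(\xi^{-2})$. The closure of that set adds only the origin. Hence $g_0$ is $\mathcal C^1$, and $\nabla g_0(0)$ is a matrix of rank one. Near every $X_k$, the function $g_0$ is an entry of the Schur complement, so it vanishes on $C$ and its gradient is normal to $C$.

Set $f:=g+g_0$. The projection of $-\nabla f(X_k)$ onto $T_C(X_k)$ is $W_k$, and
$$f(R(X_k,W_k))=b_{k+1}=f(X_k)-c\|W_k\|^2.$$
The first trial is thus always accepted, and $(X_k)$ is a steepest descent run for $f$ with $\alpha_k=1$. It accumulates at $0$, where $-\nabla f(0)$ is a nonzero element of $T_C(0)=C$. Hence $0$ is not B-stationary, which contradicts the assumption. ∎

## 8. Conclusion

Three results on the retracted line-search method have been established for closed semialgebraic sets. First, the stratified retraction prevents jamming for all Armijo parameters and all $\mathcal C^1$ cost functions. It also gives gradient-related runs a polynomial iteration bound if the gradient is locally Lipschitz and the initial sublevel set is compact (Theorem 10 and Corollary 11). Second, with this retraction, gradient-related runs accumulate only at M-stationary points. Those that are bounded converge if the cost function is tame, and converge to B-stationary points for almost every linear perturbation of a $\mathcal C^2$ cost function (Theorems 12 and 13). Third, a retraction can ensure B-stationarity of bounded gradient-related runs for all tame cost functions but, on the determinantal variety, not for all $\mathcal C^1$ ones (Theorems 14 and 15).

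Two questions are left open. The exponent $q$ produced by the proof of Theorem 10 is very large, and the best exponent is not determined here. Moreover, both constructions use the discontinuities that Definition 1 permits. Whether Theorem 10 can be achieved by a retraction that is continuous along rays, as required in Schneider and Uschmajew (2015, Definition 2.4), is not settled.

## References

Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16(2), 531–547.

Absil, P.-A., Mahony, R., and Sepulchre, R. (2008). *Optimization Algorithms on Matrix Manifolds*. Princeton University Press.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bolte, J., Daniilidis, A., and Lewis, A. (2007). The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.*, 17(4), 1205–1223.

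Boumal, N., Absil, P.-A., and Cartis, C. (2019). Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.*, 39(1), 1–33.

Chzhen, E. and Schechtman, S. (2026). On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.

Drusvyatskiy, D., Ioffe, A.D., and Lewis, A.S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26(1), 513–534.

Hillar, C.J. and Lim, L.-H. (2013). Most tensor problems are NP-hard. *J. ACM*, 60(6), 45.

Hosseini, S. and Uschmajew, A. (2019). A gradient sampling method on algebraic varieties and application to nonsmooth low-rank optimization. *SIAM J. Optim.*, 29(4), 2853–2880.

Lai, L. and Song, M. (2025). On the diameter of subgradient sequences in o-minimal structures. arXiv preprint.

Levin, E., Kileel, J., and Boumal, N. (2023). Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. *Math. Program.*, 199, 831–864.

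Olikier, G. (2024). Retractions on closed sets. arXiv:2402.08536.

Olikier, G., Gallivan, K.A., and Absil, P.-A. (2023). First-order optimization on stratified sets. arXiv:2303.16040.

Olikier, G., Gallivan, K.A., and Absil, P.-A. (2026). Low-rank optimization methods based on projected projected-gradient descent that accumulate at Bouligand stationary points. *Math. Oper. Res.*, doi:10.1287/moor.2024.0582.

Olikier, G. and Waldspurger, I. (2025). Projected gradient descent accumulates at Bouligand stationary points. *SIAM J. Optim.*, 35(2). arXiv:2403.02530.

Pauwels, E. (2024). A note on stationarity in constrained optimization. arXiv:2402.09831.

Rockafellar, R.T. and Wets, R.J.-B. (1998). *Variational Analysis*. Springer.

Schneider, R. and Uschmajew, A. (2015). Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality. *SIAM J. Optim.*, 25(1), 622–646.

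Uschmajew, A. and Vandereycken, B. (2020). Geometric methods on low-rank matrix and tensor manifolds. In *Handbook of Variational Methods for Nonlinear Geometric Data*, 261–313. Springer.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.*, 84(2), 497–540.

Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36(1), 63–89.

Wolfe, P. (1972). On the convergence of gradient methods under constraint. *IBM J. Res. Develop.*, 16(4), 407–411.

Yang, K. and Lai, L. (2026). Manifold constrained steepest descent for smooth and closed-set optimization. arXiv:2601.21487.

Zoutendijk, G. (1960). *Methods of Feasible Directions*. Elsevier.
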